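# On the Optimal Convergence Horizon for Doubly Noisy Linear Systems: Kaczmarz Extrapolation Below the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaczmarz-type methods applied to a doubly noisy linear system stall at a convergence horizon. We ask how much noise can be overcome by any method. The noise is Gaussian, the two dimensions of $A$ are proportional, and the error is measured along an arbitrary fixed direction. We prove that, in the worst case, one noisy copy of the system determines $A^\dagger b$ in this sense if and only if $\|E\|_2\|A^\dagger\|_2=o(\log n)$, where $E$ is the noise in $A$. An extrapolated randomized Kaczmarz method reaches this threshold for consistent and inconsistent systems of every rank. For matrices of rank $o(n)$ the optimal horizon is $n^{-\frac2\pi\arctan(s/\tau)+o(1)}$, where $\tau$ is the noise level and $s<\tau$ bounds the nonzero singular values from below. For general matrices we obtain close explicit bounds on the exponent. When the noise is polynomially larger than $A$, we find the exact limit of the optimal horizon.

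## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1.1}$$

which may be inconsistent or rank deficient, and let $x_{LS}=A^\dagger b$. The randomized Kaczmarz (RK) method [20] repeatedly projects onto the hyperplane of one equation, drawn with probability proportional to the squared norm of its row. In applications one often holds only the *doubly noisy* system

$$\tilde Ax=\tilde b,\qquad \tilde A=A+E,\quad \tilde b=b+f.\tag{1.2}$$

Needell [17] showed for $E=0$ that RK approaches a ball around $x_{LS}$, whose radius is called the convergence horizon. Bergou et al. [4, 5] treated $E\ne0$. Gan and Wu [10] extended the analysis to the extended, block and double block methods and to sketch-and-project. They stress that the relevant quantity is the distance to $x_{LS}$, and they close by asking for methods with a lower horizon.

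This leads to the question of how low the horizon can be made. Classical perturbation theory suggests that nothing can be done unless $\|E\|_2\|A^\dagger\|_2<1$. We show that for random noise the limit lies much further out.

As in the experiments of [10], the noise is Gaussian. The entries of $E$ and $f$ are independent $N(0,\sigma^2)$ with $\sigma$ known; the two variances can be made equal by rescaling $b$. We let $m/n\to\gamma\in(0,\infty)$ and call

$$\tau=\sigma(mn)^{1/4}$$

the noise level. It is comparable to $\|E\|_2$ with high probability. Let $\mathcal C(s,L)$ be the class of systems (1.1) whose nonzero singular values lie in $[s,L]$ and which satisfy

$$\|x_{LS}\|_2\le1,\qquad\|b-Ax_{LS}\|_2\le\tau .$$

We write $\mathcal C(s)=\mathcal C(s,\infty)$. The *weak error* of an approximation $\hat x$ and the *optimal horizon* of a class are

$$\operatorname{err}(\hat x)=\sup_{\|h\|_2=1}\mathbb E|h^\top(\hat x-x_{LS})|,\qquad \mathcal H(\mathcal C)=\inf_{\hat x}\sup_{(A,b)\in\mathcal C}\operatorname{err}(\hat x).$$

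The infimum is over all randomized functions of $(\tilde A,\tilde b)$, whatever their cost. Unlike in [10], the expectation includes the noise. The weak error controls each entry of the solution in any fixed orthonormal basis, and

$$\|\mathbb E[\hat x-x_{LS}]\|_2\le\operatorname{err}(\hat x)\le\mathbb E\|\hat x-x_{LS}\|_2 .$$

The contributions are the following.

- First, $\mathcal H(\mathcal C(s))\to0$ if and only if $\tau/s=o(\log n)$. The lower bound already holds for consistent systems of full rank (Theorem 5.1).
- Second, for fixed $s/\tau$ the optimal horizon decays as a power of $n$. We find the exponent exactly for rank $o(n)$, and bound it closely for arbitrary rank (Theorem 5.3).
- Third, when the noise is polynomially larger than $A$, the data are worth exactly a fixed number of Chebyshev iterations on the noiseless normal equations (Theorem 5.5).
- Finally, all upper bounds come from one Kaczmarz-type method, whose number of projections does not depend on $s$ (Section 3).

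Dividing the system by $\tau$, **we assume $\tau=1$ in Sections 3 and 4 and in all proofs**. Further notation is listed below.

| Notation | Description |
|---|---|
| $\alpha,\beta$ | $m\sigma^2$ and $n\sigma^2$, so that $\alpha\beta=1$ |
| $\mathbb C^+,\ \mathbb S$ | the upper half-plane and $\mathbb C\setminus[0,\infty)$ |
| $\sqrt\omega$ | the root in $\mathbb C^+$, for $\omega\in\mathbb S$ |
| $\lVert\nu\rVert$ | the total variation of a measure |
| $\mathsf T_k,\mathsf U_k$ | Chebyshev polynomials of the first and second kind |
| $\psi(t)$ | $\frac2\pi\arctan t$ |
| $c,C$ | positive constants independent of $n$, $A$ and $b$ |

Section 2 reviews earlier work and the tools we use. Section 3 presents the method, and Section 4 constructs systems that are hard for every method. Section 5 proves the main results.

## 2. Summary of known results on noisy linear systems

In the following theorem the expectation is over the row choices only.

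**Theorem 2.1** [4]. *If (1.1) is consistent and $\tilde x_0-x_{LS}$ lies in the row space of $\tilde A$, the RK iterates for (1.2) satisfy*

$$\mathbb E\|\tilde x_k-x_{LS}\|_2^2\le\Big(1-\frac{\sigma_{\min}^2(\tilde A)}{\|\tilde A\|_F^2}\Big)^k\|\tilde x_0-x_{LS}\|_2^2+\frac{\|Ex_{LS}-f\|_2^2}{\sigma_{\min}^2(\tilde A)},$$

*where $\sigma_{\min}$ is the smallest nonzero singular value.*

Gan and Wu [10] remove both assumptions. Their formulas show that, started from zero, the mean iterates of RK and of the extended method tend to $\tilde A^\dagger\tilde b$. Zhang, Zeng and Zhang [21] remove the horizon by averaging a growing number of independent noisy copies.

**Remark 2.2.** Take $A=suv^\top$ and $b=su$ with unit vectors $u,v$, so that $x_{LS}=v$, and fix $s/\tau$. For $\gamma>1$, the classical attenuation effect gives $v^\top\tilde A^\dagger\tilde b\approx s^2/(s^2+m\sigma^2)$, so the weak error of these methods does not vanish. For $s<\tau$ the leading singular vector of $\tilde A$ is asymptotically orthogonal to $v$ [3], so truncation does not help. No method makes $\mathbb E\|\hat x-v\|_2$ vanish uniformly in $v$, because even with $u$ known the only informative statistic is $sv+E^\top u$. This is why we study the weak error.

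Several ideas below come from other areas. The shift of a resolvent under additive noise is known in random matrix theory [9, 11], and Lemma 3.1 is a version that is uniform in $\|A\|_2$. Extrapolation in a regularization or noise parameter appears in [6, 7], Kaczmarz iterations on the augmented Tikhonov system in [13], and randomized trace estimation in [12]. Duality between moment matching and approximation is used for lower bounds in [15], and together with complex analysis in [18].

The closest results concern regression with a random design of unknown covariance. Kong and Valiant [14] estimate the explained variance by polynomial approximation. Lu [16] finds the minimax exponent for a linear functional, using a contour integral of calibrated resolvents. Our upper bounds follow the same principle of analytic continuation. In those works the design is observed exactly. Here the matrix is an arbitrary deterministic one, observed only through noise, and may be singular or arbitrarily ill conditioned.

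Besides Gaussian integration by parts, concentration and the Poincaré inequality, we use the following facts.

**(F1)** [20] For an invertible complex matrix $B$, the RK iterates for $Bp=q$ started at zero satisfy $\mathbb E\|p_k-p\|_2^2\le(1-\sigma_{\min}^2(B)/\|B\|_F^2)^k\|p\|_2^2$. Also $\|p_k-p\|_2\le\|p\|_2$.

**(F2)** (Sudakov–Fernique [1, Theorem 2.2.3].) Of two bounded Gaussian processes with equal means, the one with smaller mean square increments has the smaller expected supremum.

**(F3)** [8] A standard Gaussian $m\times n$ matrix with $m\ge n$ has smallest singular value at least $\sqrt m-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.

**(F4)** [2] The Kolmogorov distance between the spectral distribution of $E^\top E$ and the corresponding Marchenko–Pastur law $\mathsf{MP}$ is $O(n^{-1/8})$ in probability. For $\tau=1$, $0<\lambda<1$ and $z=\alpha+\beta+\lambda+1/\lambda$, the Stieltjes transform of this law is

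$$\int\frac{d\,\mathsf{MP}(t)}{z-t}=\frac{\lambda}{\beta(\alpha+\lambda)} .$$

The same holds for $EE^\top$ with $\alpha$ and $\beta$ exchanged.

**(F5)** (Two-constants theorem [19].) Let $F$ be analytic on a neighbourhood of the closure of a domain containing $0$, with $|F|\le M_1$ on the domain. Suppose $|F|\le M_0$ on a boundary set through which Brownian motion from $0$ exits with probability $\mathsf p$. Then $|F(0)|\le M_0^{\mathsf p}M_1^{1-\mathsf p}$.

## 3. An extrapolated Kaczmarz method for the doubly noisy linear system

For $\zeta\in\mathbb C^+$ put

$$H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\quad \tilde H=\begin{pmatrix}0&\tilde A\\\tilde A^\top&0\end{pmatrix},\quad R=(\tilde H-\zeta I)^{-1}=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.$$

Then $R_{21}\tilde b=(\tilde A^\top\tilde A-\zeta^2I)^{-1}\tilde A^\top\tilde b$ is a Tikhonov solution of (1.2). The Tikhonov solutions of (1.1) are

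$$x(\omega)=(A^\top A-\omega I)^{-1}A^\top b=\phi_\omega(A^\top A)x_{LS},\qquad\phi_\omega(\lambda)=\frac\lambda{\lambda-\omega},\quad\omega\in\mathbb S.$$

Define

$$g_i=\sigma^2\operatorname{tr}R_{ii},\qquad\omega_1=\zeta+\mathbb Eg_2,\qquad\omega_2=\zeta+\mathbb Eg_1,\qquad\omega_A(\zeta)=\omega_1\omega_2 .$$

Finally, let $Z_A(\omega)=\omega(1-S_1)(1-S_2)$, where

$$S_1=\sigma^2\operatorname{tr}(AA^\top-\omega I)^{-1},\qquad S_2=\sigma^2\operatorname{tr}(A^\top A-\omega I)^{-1}.$$

The first lemma says that, along a fixed direction, the noise only changes the Tikhonov parameter.

**Lemma 3.1.** *Uniformly in $A$ and in $\zeta$ from a compact subset of $\mathbb C^+$, the point $\omega_A(\zeta)$ stays in a compact subset of $\mathbb S$, and*

$$\operatorname{Var}g_i\le Cn^{-2},\qquad Z_A(\omega_A(\zeta))=\zeta^2+O(1/n).$$

*If $(A,b)\in\mathcal C(s)$ and $\|h\|_2=1$, then, with $C$ independent of $s$,*

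$$\mathbb E\big|h^\top\big(R_{21}\tilde b-x(\omega_A(\zeta))\big)\big|^2\le C/n .$$

*Proof.* We have $\|R\|_2\le1/\operatorname{Im}\zeta$ and $\operatorname{Im}g_i\ge0$. Hence $\omega_1,\omega_2$ stay in a compact subset of $\mathbb C^+$, and their product stays in a compact subset of $\mathbb S$. The gradient of $\operatorname{tr}R_{ii}$ with respect to $E$ has squared norm at most $Cn$. The Poincaré inequality gives $\operatorname{Var}g_i\le C\sigma^6n\le Cn^{-2}$.

Let $q$ be either a fixed unit vector or $(\tilde b,0)$, and write $p=Rq=(w,y)$. In both cases $\mathbb E\|p\|_2^2\le C$. In the second case this follows from $\mathbb E\|\tilde b-\tilde Ax_{LS}\|_2^2\le1+2\alpha$ and

$$p=(0,x_{LS})+R\,(\tilde b-\tilde Ax_{LS},\ \zeta x_{LS}).$$

Since $\partial p/\partial E_{ij}=-R(e_iy_j+e_{m+j}w_i)$ and $R=R^\top$, integration by parts gives

$$\mathbb E[Ey]=-\mathbb E[g_2w]-\sigma^2\mathbb E[R_{12}y],\qquad\mathbb E[E^\top w]=-\mathbb E[g_1y]-\sigma^2\mathbb E[R_{21}w].$$

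Take expectations in $(\tilde H-\zeta I)p=q$, and replace $g_i$ by $\mathbb Eg_i$ using the Cauchy–Schwarz inequality. With $D=\operatorname{diag}(\omega_1I_m,\omega_2I_n)$ we get $\|(H-D)\mathbb Ep-\mathbb Eq\|_2\le C/n$. As $\operatorname{Im}D\succeq(\operatorname{Im}\zeta)I$,

$$\|\mathbb Ep-(H-D)^{-1}\mathbb Eq\|_2\le C/n.\tag{3.1}$$

For $\omega=\omega_1\omega_2$ we have

$$(H-D)^{-1}=\begin{pmatrix}\omega_2(AA^\top-\omega I)^{-1}&A(A^\top A-\omega I)^{-1}\\(A^\top A-\omega I)^{-1}A^\top&\omega_1(A^\top A-\omega I)^{-1}\end{pmatrix}.$$

Applying (3.1) to the coordinate vectors and taking traces gives

$$\zeta=\omega_2(1-S_1)+O(1/n)=\omega_1(1-S_2)+O(1/n).$$

Multiplying these two relations proves the claim on $Z_A$.

For $q=(\tilde b,0)$, (3.1) gives $\|\mathbb Ey-x(\omega)\|_2\le C/n$. The gradient of $h^\top y$ with respect to $(E,f)$ has squared norm at most $C(1+\|p\|_2^2)$. Hence $\operatorname{Var}(h^\top y)\le C/n$. ∎

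Next we identify parameters $\omega$ that can be reached. Fix a constant $M$ with $M\ge4(\alpha+\beta+1)$ for all large $n$, and define the connected open sets

$$\begin{aligned}\mathcal O_1&=\{\operatorname{Re}\omega<-M/4\}\cup\{\omega\notin\mathbb R:\operatorname{Im}\sqrt\omega>1\},\\ \mathcal O_2&=\{\operatorname{Re}\omega<-M/4\}\cup\{\omega\notin\mathbb R:|\omega|>1\}.\end{aligned}$$

Let $\zeta(u)=\mathrm i(1+u)/(1-u)$, which maps the unit disc onto $\mathbb C^+$.

**Lemma 3.2.** *Let $\mathcal O=\mathcal O_1$, or let $\mathcal O=\mathcal O_2$ and consider only matrices of rank at most $r_n=o(n)$. For every compact $K\subset\mathcal O$ there is $\theta\in(0,1)$ such that, for all large $n$ and all $A$ considered,*

$$K\subset\{\omega_A(\zeta(u)):|u|\le\theta\}.$$

*Proof.* We first show that $Z_A(\mathcal O_1)\subset\mathbb S$. If $\operatorname{Re}\omega<-M/4$, then $|S_1|\le\alpha/|\omega|$ and $|S_2|\le\beta/|\omega|$. So $|Z_A(\omega)-\omega|\le M/4$ and $\operatorname{Re}Z_A(\omega)<0$.

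Now let $\omega\notin\mathbb R$. Then $S_1,S_2\notin\mathbb R$, so $Z_A(\omega)\ne0$. Suppose $Z_A(\omega)=t^2$ with $t>0$. Put $o_1=t/(1-S_2)$ and $o_2=t/(1-S_1)$, so that $o_1o_2=\omega$. The numbers $d_i=\operatorname{Im}o_i/|o_i|$ are not both zero. Taking imaginary parts in $o_1=t+o_1S_2$ and $o_2=t+o_2S_1$ gives

$$d_1=Pd_1+Q_2d_2,\qquad d_2=Pd_2+Q_1d_1 .$$

Here $P=\sigma^2\sum\lambda|\lambda-\omega|^{-2}$ and $Q_i=\sigma^2|\omega|\sum|\lambda-\omega|^{-2}$. The sums run over the eigenvalues of $AA^\top$ for $Q_1$, of $A^\top A$ for $Q_2$, and of either matrix for $P$. It follows that $(1-P)^2=Q_1Q_2$. For $\lambda\ge0$,

$$\frac{\lambda+|\omega|}{|\lambda-\omega|^2}=\frac12\sum_\pm\frac1{|\lambda^{1/2}\pm\sqrt\omega|^2}\le\frac1{(\operatorname{Im}\sqrt\omega)^2}.$$

Using $\alpha\beta=1$, we obtain

$$1\le P+(Q_1Q_2)^{1/2}\le\big((P+Q_1)(P+Q_2)\big)^{1/2}\le(\operatorname{Im}\sqrt\omega)^{-2}.$$

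This is impossible when $\operatorname{Im}\sqrt\omega>1$, so $Z_A(\mathcal O_1)\subset\mathbb S$.

Suppose the lemma fails. Then along a sequence of $n$ there are matrices $A_n$, radii $\theta_n\to1$ and uncovered points $\omega_n^*\in K$. By Montel's theorem we may assume that $\omega_{A_n}\to\omega_\infty$ and $Z_{A_n}\to Z_\infty$ locally uniformly, and that $\omega_n^*\to\omega^*$. Lemma 3.1 gives $Z_\infty(\omega_\infty(\zeta))=\zeta^2$, so neither limit is constant.

By Hurwitz's theorem, $Z_\infty(\mathcal O_1)\subset\mathbb S$. In the low-rank case $Z_\infty(\omega)=\omega+1/\omega+\lim(\alpha+\beta)$, so also $Z_\infty(\mathcal O_2)\subset\mathbb S$. Thus $\sqrt{Z_\infty}:\mathcal O\to\mathbb C^+$ is analytic.

The image of $\omega_\infty$ is open, and it meets $\mathcal O$ because $\omega_\infty(\mathrm it)=-t^2+O(1)$ as $t\to\infty$. On the intersection we have $\omega_\infty(\sqrt{Z_\infty(\omega)})=\omega$. By the identity theorem this holds on all of $\mathcal O$, so $\omega_\infty$ takes the value $\omega^*$ at some point of $\mathbb C^+$. By Hurwitz's theorem, $\omega_{A_n}$ takes the value $\omega_n^*$ near that point for large $n$. This is a contradiction. ∎

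The following standard duality serves both the upper and the lower bounds.

**Lemma 3.3.** *For continuous functions $\varphi,\varphi_1,\dots,\varphi_J$ on a compact interval and $\epsilon\ge0$,*

$$\min_a\Big\{\Big\|\varphi-\sum_ja_j\varphi_j\Big\|_\infty+\epsilon\|a\|_1\Big\}=\max\Big\{\Big|\int\varphi\,d\nu\Big|:\|\nu\|\le1,\ \max_j\Big|\int\varphi_j\,d\nu\Big|\le\epsilon\Big\}.$$

*For real functions, a real measure with at most $J+2$ atoms attains the maximum.*

*Proof.* The expression in the left braces is the maximum of

$$\operatorname{Re}\Big[\int\varphi\,d\nu-\sum_ja_j\Big(\int\varphi_j\,d\nu-t_j\Big)\Big]$$

over the weak-$*$ compact convex set $\|\nu\|\le1$, $|t_j|\le\epsilon$. The minimax theorem gives the identity. The last claim is Carathéodory's theorem in $\mathbb R^{J+1}$. ∎

Let $\Lambda=[s^2,L^2]$. If $L=\infty$, we include the point $\infty$ and set $\phi_\omega(\infty)=1$.

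**Algorithm (extrapolated randomized Kaczmarz, XRK).** Fix $\theta\in(0,1)$. Put $J=\lceil\log^2n\rceil$, $\epsilon=J/\sqrt n$ and $\zeta_j=\zeta(\theta e^{2\pi\mathrm ij/J})$ for $1\le j\le J$.

1. Let $q_0=(\tilde b,0)$. Let $q_1$ have independent random signs in its first $m$ entries and zeros elsewhere. Define $q_2$ likewise with the last $n$ entries.
2. For each $j$ and $i=0,1,2$, apply $\lceil\|\tilde H-\zeta_jI\|_F^2(\operatorname{Im}\zeta_j)^{-2}\log n\rceil$ steps of RK, started at zero, to $(\tilde H-\zeta_jI)p=q_i$. Call the output $p_{ij}$.
3. Let $y_j$ be the last $n$ entries of $p_{0j}$. For $i=1,2$ let $\hat g_{ij}=\sigma^2q_i^\top p_{ij}$, with a negative imaginary part replaced by zero. Put $\hat\omega_j=(\zeta_j+\hat g_{1j})(\zeta_j+\hat g_{2j})$.
4. Return $\hat x=\operatorname{Re}\sum_j\hat a_jy_j$, where $\hat a\in\mathbb C^J$ minimizes
$$\hat\Psi(a)=\max_{\lambda\in\Lambda}\Big|1-\sum_ja_j\phi_{\hat\omega_j}(\lambda)\Big|+\epsilon\|a\|_1 .$$

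For a complex measure $\nu$ on $\Lambda$ write $F_\nu(\omega)=\int\phi_\omega\,d\nu$. This function is analytic off $\Lambda$, and $F_\nu(0)=\nu(\Lambda)$.

**Theorem 3.4.** *Let $K$ and $\theta$ be as in Lemma 3.2, and put $\epsilon_n=Cn^{-1/2}\log^4n$ with $C$ large enough. Uniformly in $s$, $L$ and the systems of $\mathcal C(s,L)$ covered by that lemma, XRK satisfies*

$$\operatorname{err}(\hat x)\le(1+o(1))\sup\big\{|F_\nu(0)|:\|\nu\|\le1,\ |F_\nu|\le\epsilon_n\text{ on }K\big\}.\tag{3.2}$$

*Proof.* Write $\omega^{(j)}=\omega_A(\zeta_j)$. By (F1), each solve has mean square relative error at most $1/n$, and the $\hat\omega_j$ lie in a fixed compact subset of $\mathbb S$. Given $\tilde A$, the variable $\sigma^2q_i^\top Rq_i$ has mean $g_i$ and variance at most $2\sigma^4\|R\|_F^2\le C/n$. With Lemma 3.1, this gives $\mathbb E|\hat\omega_j-\omega^{(j)}|^2\le C/n$.

For a unit vector $h$ put

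$$\Delta_1=\max_j|h^\top(y_j-x(\hat\omega_j))|,\qquad\Delta_2=\max_j\max_\Lambda|\phi_{\hat\omega_j}-\phi_{\omega^{(j)}}| .$$

On compact subsets of $\mathbb S$, $\phi_\omega(\lambda)$ is Lipschitz in $\omega$, uniformly in $\lambda\ge0$. Lemma 3.1 therefore gives $\mathbb E\Delta_i^2\le CJ/n=C\epsilon^2/J$.

Let $\Psi$ be $\hat\Psi$ with $\omega^{(j)}$ in place of $\hat\omega_j$. Since $x_{LS}$ lies in the row space of $A$ and has norm at most one,

$$|h^\top(\hat x-x_{LS})|\le\Big(1+\frac{\Delta_1}\epsilon\Big)\min\hat\Psi\le\Big(1+\frac{\Delta_1}\epsilon\Big)\Big(1+\frac{\Delta_2}\epsilon\Big)\min\Psi .$$

Hence $\operatorname{err}(\hat x)\le(1+o(1))\min\Psi$. By Lemma 3.3, $\min\Psi=|F_\nu(0)|$ for some $\nu$ with $\|\nu\|\le1$ and $|F_\nu(\omega^{(j)})|\le\epsilon$ for all $j$.

Expand $F_\nu(\omega_A(\zeta(u)))=\sum_lc_lu^l$. This function is bounded by a constant on $|u|\le(1+\theta)/2$, so $\sum_{l\ge J}|c_l|\theta^l\le Ce^{-cJ}$. The discrete Fourier transform of its values at the nodes gives $|\sum_{i\ge0}c_{l+iJ}\theta^{l+iJ}|\le\epsilon$ for $0\le l<J$. Therefore

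$$\sum_l|c_l|\theta^l\le J\epsilon+Ce^{-cJ}\le\epsilon_n .$$

By Lemma 3.2, $|F_\nu|\le\epsilon_n$ on $K$. ∎

**Remark 3.5.** Each projection reads one row or one column of $\tilde A$, as in the extended Kaczmarz method. In the original scaling, XRK uses $O((\|\tilde A\|_F^2/\tau^2+n)\log^3n)$ projections. Step 4 is a convex problem in $J$ unknowns that does not involve the matrix.

## 4. A lower bound for all methods

We hide a signed measure $\nu$ in singular directions that are weaker than the noise. The distribution of these directions is chosen so that, given $\tilde A$, they are almost exactly Gaussian.

Put $\eta=n^{-1/10}$ and fix $\rho\in(0,1)$. For each $n$ let $\nu=\sum_{i=1}^N\nu_i\delta_{\lambda_i}$ be a nonzero real measure on $(0,\rho^2]$, with $N\le\log^2n$ and $\|\nu\|\le1-\eta$. Assume that its moments $\mu_j=\int\lambda^jd\nu$ satisfy

$$\sqrt n\sum_{j\ge1}j\rho^{-j}|\mu_j|\to0.\tag{4.1}$$

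Choose $\xi,\chi\in\mathbb R^N$ with $\xi_i\chi_i=\nu_i$, $\|\chi\|_2=1$ and $\|\xi\|_2=\|\nu\|$. Let $\Sigma=\operatorname{diag}(\lambda_i^{1/2})$ and

$$\mathcal G=\{(U,V)\in\mathbb R^{m\times N}\times\mathbb R^{n\times N}:\|U^\top U-I\|_2\le\eta,\ \|V^\top V-I\|_2\le\eta\}.$$

For $(U,V)\in\mathcal G$ define

$$A=U\Sigma V^\top,\qquad b=U\Sigma\xi,\qquad h=V\chi.\tag{4.2}$$

This system is consistent, and its nonzero singular values lie between $(1-\eta)\min\lambda_i^{1/2}$ and $(1+\eta)\max\lambda_i^{1/2}$. Its solution is $x_{LS}=V(V^\top V)^{-1}\xi$, so

$$\|x_{LS}\|_2\le1,\qquad\|h\|_2\le1+\eta,\qquad h^\top x_{LS}=\nu(\mathbb R).$$

**Lemma 4.1.** *There is a probability distribution on $\mathcal G$ under which the total variation distance between $(\tilde A,\tilde b,h)$ and $(\tilde A,\tilde b,-h)$ tends to zero.*

*Proof.* Let $u_i,v_i$ be the columns of $U,V$. Take the density on $\mathcal G$ proportional to

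$$\exp\Big(\frac1{2\sigma^2}\Big[\|U\Sigma V^\top\|_F^2-\sum_i\big((\alpha+\lambda_i)\|u_i\|_2^2+(\beta+\lambda_i)\|v_i\|_2^2\big)\Big]\Big).$$

The quartic term cancels against the likelihood $\exp(-\|\tilde A-U\Sigma V^\top\|_F^2/2\sigma^2)$. With $p_i=(u_i,v_i)$, the conditional density given $\tilde A$ is thus proportional to

$$\mathbf 1_{\mathcal G}\prod_i\exp\Big(-\frac{p_i^\top P_ip_i}{2\sigma^2}\Big),\qquad P_i=\begin{pmatrix}(\alpha+\lambda_i)I&-\lambda_i^{1/2}\tilde A\\-\lambda_i^{1/2}\tilde A^\top&(\beta+\lambda_i)I\end{pmatrix}.\tag{4.3}$$

*Step 1: the spectrum of $\tilde A$.* We claim that the following hold with probability $1-o(1)$, uniformly on $\mathcal G$.

- (a) Every nonzero eigenvalue $t$ of $\tilde A^\top\tilde A$ satisfies $|t-\alpha-\beta|\le\rho+1/\rho$.
- (b) The spectral distributions of $\tilde A^\top\tilde A$ and $\tilde A\tilde A^\top$ are within Kolmogorov distance $n^{-1/9}$ of their Marchenko–Pastur laws.

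Claim (b) follows from (F4) and interlacing, since $A$ has rank $N$.

For (a), let $g,g'$ be independent standard Gaussian vectors. For unit vectors, $\|uv^\top-u'v'^\top\|_F^2\le\|u-u'\|_2^2+\|v-v'\|_2^2$. So (F2) gives

$$\mathbb E\|\tilde A\|_2\le\mathbb E\max_{\|u\|_2=\|v\|_2=1}\big(u^\top Av+\sigma g^\top u+\sigma g'^\top v\big).$$

Let $a,a'$ be the lengths of the projections of $u,v$ onto the ranges of $U,V$. Since $\|A\|_2\le1$ for large $n$, the expression in parentheses is at most

$$aa'+\alpha^{1/2}(1-a^2/2)+\beta^{1/2}(1-a'^2/2)$$

plus a term that is independent of $u,v$ and has mean $O((N/n)^{1/2})$. Because $\alpha\beta=1$, the displayed quantity is at most $\alpha^{1/2}+\beta^{1/2}$. Concentration now gives $t\le\alpha+\beta+2+o(1)$.

For the lower edge, suppose $m\ge n$; otherwise transpose. Projecting onto the orthogonal complement of the range of $U$ removes $A$ and leaves a Gaussian $(m-N)\times n$ matrix. By (F3), $t\ge\alpha+\beta-2-o(1)$. This bound is trivial if $m-N<n$. Since $\rho+1/\rho>2$, claim (a) follows. From now on we condition on a matrix $\tilde A$ satisfying (a) and (b).

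*Step 2: removing the indicator in (4.3).* Put $z_i=\alpha+\beta+\lambda_i+1/\lambda_i$, so that $\lambda_iz_i=(\alpha+\lambda_i)(\beta+\lambda_i)$. For $0\le t\le\alpha+\beta+\rho+1/\rho$,

$$\lambda_i(z_i-t)\ge(1-\rho\lambda_i)(1-\lambda_i/\rho)\ge(1-\rho)^2.\tag{4.4}$$

Hence $cI\preceq P_i\preceq CI$, and

$$P_i^{-1}=\frac1{\lambda_i}\begin{pmatrix}(\beta+\lambda_i)(z_iI-\tilde A\tilde A^\top)^{-1}&\lambda_i^{1/2}\tilde A(z_iI-\tilde A^\top\tilde A)^{-1}\\\lambda_i^{1/2}(z_iI-\tilde A^\top\tilde A)^{-1}\tilde A^\top&(\alpha+\lambda_i)(z_iI-\tilde A^\top\tilde A)^{-1}\end{pmatrix}.$$

Let $\mathbb Q$ be the law under which the $p_i$ are independent $N(0,\sigma^2P_i^{-1})$. By (4.4), the function $t\mapsto1/(\lambda_i(z_i-t))$ is monotone and uniformly bounded on the interval above. So (b) and (F4) show that $\|u_i\|_2^2$ and $\|v_i\|_2^2$ have mean $1+O(n^{-1/9})$ under $\mathbb Q$.

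The off-diagonal entries of $U^\top U$ and $V^\top V$ have mean zero, and every entry has variance at most $C/n$. Chebyshev's inequality gives

$$\mathbb Q(\mathcal G)\ge1-CN^2/(n\eta^2)=1-o(1).$$

Thus the law (4.3) is within $o(1)$ of $\mathbb Q$ in total variation.

*Step 3: decoupling.* Under $\mathbb Q$, with the independent noise $f$, the pair $(\tilde b,h)$ is centered Gaussian. Both marginal covariances are at least $c\sigma^2I$. The cross-covariance is $\sigma^2\tilde A\,\Phi(\tilde A^\top\tilde A)$, where $\Phi(t)=\sum_i\nu_i/(z_i-t)$.

Only the nonzero eigenvalues contribute, because of the factor $\tilde A$. For them, the generating function of the $\mathsf U_j$ gives

$$\Phi(t)=\sum_{j\ge1}\mu_j\,\mathsf U_{j-1}\Big(\frac{t-\alpha-\beta}2\Big),$$

and $|\mathsf U_{j-1}|\le j\rho^{-j}$ at these points by (a). By (4.1), the cross-covariance $W$ of the whitened pair satisfies $\|W\|_F=o(1)$.

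The relative entropy of the pair with respect to the product of its marginals is $-\frac12\log\det(I-W^\top W)=o(1)$. That product is invariant under $h\mapsto-h$, so Pinsker's inequality completes the proof. ∎

**Corollary 4.2.** *Under this distribution, every method $\hat x$ and every real number $t$ satisfy*

$$\mathbb E|h^\top\hat x-t|\ge(1-o(1))|t|.\tag{4.5}$$

*Consequently $\mathcal H(\mathcal C)\ge(1-o(1))|\nu(\mathbb R)|$ for every class $\mathcal C$ containing the systems (4.2).*

*Proof.* By Lemma 4.1, the laws of $h^\top\hat x$ and $-h^\top\hat x$ have a common part of mass $1-o(1)$. Integrating $|y-t|+|y+t|\ge2|t|$ over it gives (4.5). Now take $t=\nu(\mathbb R)$, and bound the average over $(U,V)$ by the supremum. ∎

## 5. Main results on the optimal horizon

### 5.1. The threshold for solvability

Let $\mathcal C_{\rm full}(s)$ consist of the consistent systems in $\mathcal C(s)$ of rank $\min(m,n)$.

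**Theorem 5.1.** *There are $c_0,c,C>0$, depending only on $\gamma$, such that for all large $n$ and all $0<s\le c_0\tau$,*

$$c\,n^{-Cs/\tau}\le\mathcal H(\mathcal C_{\rm full}(s))\le\mathcal H(\mathcal C(s))\le C\,n^{-cs/\tau}.$$

*XRK attains the upper bound. For any sequence $s=s_n$, the optimal horizon of either class tends to zero if and only if $\tau/s=o(\log n)$.*

*Proof. Upper bound.* Apply Theorem 3.4 with $K=\{|\omega+M|\le M/2\}$, and let $\nu$ be admissible in (3.2). Put

$$r(\lambda)=\frac{\mathsf T_k(\ell(\lambda))}{\mathsf T_k(\ell(0))},\qquad\ell(\lambda)=\frac{2(M+s^2)}{M+\lambda}-1,\qquad k=\Big\lfloor\frac{\log n}{12}\Big\rfloor .$$

We use the identity $\mathsf T_k(1+2t^2)=\cosh(2k\operatorname{arsinh}t)$. On $\Lambda$ we have $|\ell|\le1$, so $|r|\le2e^{-ks/\sqrt M}$. On $\partial K$ we have $|\ell|\le9$, so $|r|\le19^k\le n^{1/4}$.

The rational function $(1-r(\omega))/\omega$ has its only pole at $-M$ and vanishes at infinity. By Cauchy's formula,

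$$1-r(\lambda)=\frac1{2\pi\mathrm i}\oint_{\partial K}\phi_\omega(\lambda)\,\frac{1-r(\omega)}\omega\,d\omega,\qquad\lambda\in\Lambda .$$

Integrating against $\nu$ gives

$$|F_\nu(0)|\le2e^{-ks/\sqrt M}+Cn^{1/4}\epsilon_n\le Cn^{-cs}.$$

*Lower bound.* Let $d=\lfloor\min(m,n)/2\rfloor$. We use Section 4 for $d\times d$ matrices with noise variance $\sigma^2/2$ and $\rho=1/2$. Rescale so that $d\sigma^2/2=1$. This changes $s$ by a factor bounded above and below in terms of $\gamma$, and we choose $c_0$ so that $s\le1/240$ afterwards.

Apply Lemma 3.3 on $[s^2,1/4]$ with $\epsilon=0$, $\varphi=\lambda/(\lambda+s^2)$ and $\varphi_j=\lambda^j$ for $1\le j\le k=\lceil\log_2d\rceil$. Each difference $\varphi-\sum a_j\varphi_j$ equals $\varphi r$, where $r$ is a polynomial of degree at most $k$ with $r(-s^2)=1$. Also $\varphi\ge1/2$ on the interval. Chebyshev's extremal property therefore yields a measure with at most $k+2$ atoms, with $\mu_1=\dots=\mu_k=0$, and with

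$$\Big|\int\varphi\,d\nu\Big|\ge\frac1{2\,\mathsf T_k\big(1+\frac{4s^2}{1/4-s^2}\big)}\ge\frac12e^{-8ks}\ge c\,d^{-12s}.$$

Multiply $\nu$ by $1-\eta$, where $\eta=d^{-1/10}$. Condition (4.1) holds because $\sum_{j>k}j2^{-j}\le(k+2)/d$.

Denote the triple (4.2) by $(B,b_1,h)$, and form

$$A=\begin{pmatrix}sI&B\\-B^\top&sI\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\0\end{pmatrix}.$$

Add a diagonal entry $s$ if $\min(m,n)$ is odd, and pad with zeros to size $m\times n$. Before padding, $AA^\top=\operatorname{diag}(s^2I+BB^\top,\ s^2I+B^\top B)$. So all singular values are at least $s$, and

$$\|x_{LS}\|_2^2=b_1^\top(s^2I+BB^\top)^{-1}b_1\le\|B^\dagger b_1\|_2^2\le1 .$$

The system thus belongs to $\mathcal C_{\rm full}(s)$.

Its noisy data can be simulated from $(\tilde B,\tilde b_1)$. The two independent copies of $B$ are $\tilde B\pm E'$, where $E'$ is fresh noise of variance $\sigma^2/2$. The vector $\tilde b_1$ receives extra noise, and all other entries are known up to noise. Hence (4.5) applies to the second block of any approximation $\hat x$.

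The second block of $x_{LS}$ is $x_2=(B^\top B+s^2I)^{-1}B^\top b_1$. Substituting (4.2) and using $\|s\Sigma^{-1}\|_2\le1$ gives

$$h^\top x_2=\chi^\top\Big(I+s^2\Sigma^{-1}(U^\top U)^{-1}\Sigma^{-1}(V^\top V)^{-1}\Big)^{-1}\xi=\int\varphi\,d\nu+O(\eta).$$

By (4.5), the optimal horizon is at least $cd^{-12s}-Cd^{-1/10}$. The first term dominates because $12s\le1/20$. The argument applies to every sequence $s_n$, so the bound is uniform in $s$.

The last assertion of the theorem follows from the two bounds and the fact that the classes shrink as $s$ grows. ∎

**Remark 5.2.** In terms of norms, the threshold reads $\|E\|_2\|A^\dagger\|_2=o(\log n)$. In particular, the noise may exceed the smallest singular value by any fixed factor. The upper bound depends on neither the rank nor the norm of $A$.

### 5.2. The exponent at a fixed noise level

**Theorem 5.3.** *Fix $s/\tau\in(0,1)$. Then*

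$$n^{-\psi(s/\tau)-o(1)}\le\mathcal H(\mathcal C(s))\le n^{-\psi\left(\tanh\frac{\pi s}{4\tau}\right)+o(1)}.$$

*If $\log^2n\le r_n=o(n)$, the subclass $\mathcal C_{\rm low}(s)$ of systems of rank at most $r_n$ satisfies*

$$\mathcal H(\mathcal C_{\rm low}(s))=n^{-\frac2\pi\arctan(s/\tau)+o(1)}.$$

*XRK comes arbitrarily close to both upper exponents when $\theta$ is close enough to one.*

*Proof.* We first compute two hitting probabilities. For $t>1$, Brownian motion from $1$ meets $(-\infty,0]$ before $[t,\infty)$ with probability $\frac2\pi\arccos t^{-1/2}$. This is the value at $z=1$ of the bounded harmonic function $\frac1\pi\operatorname{Re}\arccos(2z/t-1)$.

The map $((1+\omega)/(1-\omega))^2$ takes the unit disc conformally onto $\mathbb C\setminus(-\infty,0]$. The map $\cosh^2(\pi\sqrt\omega/2)$ does the same for the interior of the parabola $\operatorname{Im}\sqrt\omega=1$. Both send $0$ to $1$. Hence Brownian motion from $0$ reaches these curves before $[s^2,\infty)$ with probabilities

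$$\mathsf p_{\rm circle}=2\psi(s),\qquad\mathsf p_{\rm parabola}=2\psi\big(\tanh(\pi s/4)\big).\tag{5.1}$$

*Upper bounds.* Let $\mathcal O=\mathcal O_1$ for $\mathcal C(s)$, and $\mathcal O=\mathcal O_2$ for $\mathcal C_{\rm low}(s)$. Fix a compact $K\subset\mathcal O$ and $\delta>0$, and put

$$W_\delta=\{\omega:\operatorname{dist}(\omega,[s^2,\infty))\le\delta|\omega|\}.$$

Outside $W_\delta$, every $\nu$ admissible in (3.2) has $|F_\nu|\le1+1/\delta$. By (F5),

$$|F_\nu(0)|\le(1+1/\delta)\,\epsilon_n^{\mathsf p},$$

where $\mathsf p$ is the probability that Brownian motion from $0$ meets $K$ before $W_\delta$.

As $K$ exhausts $\mathcal O$ and $\delta\downarrow0$, this probability increases to that of entering $\mathcal O$ before meeting $[s^2,\infty)$. A path that reaches the circle or the parabola almost surely does so at a nonreal point, and then enters the corresponding set $\mathcal O$ immediately. So the limit is at least the corresponding value in (5.1). Since $\epsilon_n=n^{-1/2+o(1)}$, Theorem 3.4 gives both upper bounds.

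*Lower bounds.* Fix $s<s'<\rho<1$. Apply Lemma 3.3 on $I'=[s'^2,\rho^2]$ with

$$\varphi=1,\qquad\varphi_j=(\lambda/\rho)^j\quad(1\le j\le k),\qquad\epsilon=n^{-1/2}\log^{-3}n .$$

Here $k=O(\log n)$ is chosen so that $\sum_{j>k}j\rho^j\le1/n$. The maximizing measure satisfies $\sum_jj\rho^{-j}|\mu_j|\le k^2\epsilon+1/n$, which gives (4.1).

Any $r=1-\sum a_j\varphi_j$ has $r(0)=1$, and $|r|\le1+\|a\|_1$ on the disc $|\lambda|\le\rho^2$. Apply (F5) to this disc slit along $I'$. With $\mathsf p=2\psi(s'/\rho)<1$ from (5.1),

$$\epsilon^{\mathsf p}\le\big(\max_{I'}|r|\big)^{1-\mathsf p}\big(\epsilon+\epsilon\|a\|_1\big)^{\mathsf p}\le\max_{I'}|r|+\epsilon\|a\|_1+\epsilon .$$

Hence $|\nu(\mathbb R)|\ge\epsilon^{\mathsf p}-\epsilon=n^{-\psi(s'/\rho)-o(1)}$.

After multiplying $\nu$ by $1-\eta$, the systems (4.2) lie in $\mathcal C_{\rm low}(s)\subset\mathcal C(s)$ for large $n$. Apply Corollary 4.2, and let $s'\downarrow s$ and $\rho\uparrow1$. ∎

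**Remark 5.4.** The exponents do not depend on $\gamma$. The exact exponent increases to $1/2$ as $s$ approaches $\tau$, the level at which singular directions become visible in the SVD of $\tilde A$ [3]. For the whole class, the ratio of the two exponents tends to $\pi/4$ as $s/\tau\to0$, and is about $0.74$ as $s/\tau\to1$.

### 5.3. The exact horizon when the noise dominates the matrix

**Theorem 5.5.** *Fix $\kappa>1$, an integer $k\ge0$ and $\delta>0$ with $4\delta k<1<4\delta(k+1)$. Let $L=\tau n^{-\delta}$ and $s=L/\kappa$. Then*

$$\lim_{n\to\infty}\mathcal H(\mathcal C(s,L))=\frac1{\mathsf T_k\big(\frac{\kappa^2+1}{\kappa^2-1}\big)},$$

*and XRK attains this limit.*

*Proof.* Denote the right side by $e_k$. It is the minimum of $\max_\Lambda|r|$ over polynomials $r$ of degree at most $k$ with $r(0)=1$. The minimizer is $r=1+\sum_{j=1}^kr_j(\lambda/L^2)^j$, with coefficients independent of $n$.

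Take $K=\{|\omega+M|\le M/2\}$, and let $\nu$ be admissible in (3.2), with moments $\mu_j$. On $K$,

$$F_\nu(\omega)=-\sum_{j=1}^k\mu_j\omega^{-j}+O(L^{2k+2}),\qquad L^{2k+2}=o(n^{-1/2}).$$

All norms on the span of $\omega^{-1},\dots,\omega^{-k}$ are equivalent, so $|\mu_j|\le C\epsilon_n=o(L^{2j})$ for $1\le j\le k$. Therefore $|F_\nu(0)|\le|\int r\,d\nu|+o(1)\le e_k+o(1)$.

Conversely, apply Lemma 3.3 with $\epsilon=0$, $\varphi=1$ and $\varphi_j=\lambda^j$ for $1\le j\le k$, on the interval $[s^2/(1-\eta)^2,\ L^2/(1+\eta)^2]$. It gives a measure with $\mu_1=\dots=\mu_k=0$ and $|\nu(\mathbb R)|=e_k-o(1)$. With $\rho=1/2$, the sum in (4.1) is $O(L^{2k+2})$, so (4.1) holds. Multiply $\nu$ by $1-\eta$ and apply Corollary 4.2. ∎

**Remark 5.6.** The limit is the worst-case error of $k$ Chebyshev iterations on $A^\top Ax=A^\top b$. The data thus remain useful until the noise exceeds $\|A\|_2$ by a factor of about $n^{1/4}$. One more iteration is gained each time $\delta$ drops below one of $1/8,1/12,1/16,\dots$

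## 6. Concluding remarks

Along any fixed direction, the horizon of a doubly noisy system can be removed from a single noisy copy, as long as the noise level is $o(\log n)$ times the smallest nonzero singular value. Extrapolating Kaczmarz solutions of well-regularized systems achieves this, and no method tolerates more noise in the worst case.

Several questions remain. For matrices of rank proportional to $n$, Theorem 5.3 bounds the exponent but does not determine it. Lemma 3.2 suggests that it is half the harmonic measure of a domain determined by the limiting spectrum of $A$, but we have no matching lower bound. Our results also assume Gaussian noise of known variance and known spectral bounds. They are asymptotic, and we have not tested XRK numerically.

## References

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[2] Z. D. Bai, B. Miao and J.-F. Yao, Convergence rates of spectral distributions of large sample covariance matrices, SIAM J. Matrix Anal. Appl. 25 (2003).

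[3] F. Benaych-Georges and R. R. Nadakuditi, The singular values and vectors of low rank perturbations of large rectangular random matrices, J. Multivariate Anal. 111 (2012).

[4] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma, A note on the randomized Kaczmarz algorithm for solving doubly noisy linear systems, SIAM J. Matrix Anal. Appl. 45 (2024).

[5] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma, Where have all the Kaczmarz iterates gone?, arXiv:2510.08563.

[6] C. Brezinski, M. Redivo-Zaglia, G. Rodriguez and S. Seatzu, Extrapolation techniques for ill-conditioned linear systems, Numer. Math. 81 (1998).

[7] J. R. Cook and L. A. Stefanski, Simulation-extrapolation estimation in parametric measurement error models, J. Amer. Statist. Assoc. 89 (1994).

[8] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

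[9] R. B. Dozier and J. W. Silverstein, On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, J. Multivariate Anal. 98 (2007).

[10] Y. Gan and G. Wu, On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems, arXiv:2608.22259.

[11] W. Hachem, P. Loubaton, J. Najim and P. Vallet, On bilinear forms based on the resolvent of large random matrices, Ann. Inst. H. Poincaré Probab. Statist. 49 (2013).

[12] M. F. Hutchinson, A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, Comm. Statist. Simulation Comput. 18 (1989).

[13] A. A. Ivanov and A. I. Zhdanov, Kaczmarz algorithm for Tikhonov regularization problem, Appl. Math. E-Notes 13 (2013).

[14] W. Kong and G. Valiant, Estimating learnability in the sublinear data regime, arXiv:1805.01626.

[15] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999).

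[16] J. Lu, Optimal linear functional estimation for proportionally high-dimensional linear models, arXiv:2610.06875.

[17] D. Needell, Randomized Kaczmarz solver for noisy linear systems, BIT 50 (2010).

[18] Y. Polyanskiy, A. T. Suresh and Y. Wu, Sample complexity of population recovery, Proc. COLT, 2017.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[20] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009).

[21] L. Zhang, J. Zeng and H. Zhang, Relaxed greedy randomized Kaczmarz with signal averaging for solving doubly-noisy linear systems, arXiv:2603.29372.
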